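# Minimax Ambiguity Tubes under Sampled-Data Control: The Exponents 6/7 and 2 for an Ornstein–Uhlenbeck Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** $\mathcal L_1$ distributionally robust adaptive control ($\mathcal L_1$-DRAC) keeps the law of an uncertain diffusion in a Wasserstein tube, and updates its estimate once per sampling period $T_s$. We ask how thin any controller can make this tube. We consider a fully actuated system with a stationary Ornstein–Uhlenbeck nominal process. As in $\mathcal L_1$-DRAC, the unknown drift is Lipschitz, and the unknown diffusion is $1/2$-Hölder in the state and Lipschitz in time. Controllers may randomize, and the radius is measured at all times $t\ge1$, in any Wasserstein order $q\in[2,\infty)$. Under a zero-order hold, the worst-case radius is at least of order $T_s^{6/7}$ in every dimension, even if the uncertainty is known. For scalar systems with bounded nondegenerate noise, a relay with random thresholds attains this order without knowing the uncertainty. With arbitrary input waveforms between samples and no effort constraint, the minimax radius has order $T_s^2$ in every dimension.

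## 1 Introduction

A planner that relies on a distributional certificate must guard against every law in the certified set. The radius of that set therefore determines how conservative the plan is. Gahlawat, Karumanchi and Hovakimyan [1] obtain such certificates for uncertain stochastic differential equations from state feedback alone. Their radius does not vanish as $T_s\downarrow0$. They also report that noise weakens the sampling terms in their design condition from $O(T_s)$ to $O(\sqrt{T_s})$.

The square root is unavoidable in trajectory tracking, since noise of that size enters between updates. An ambiguity tube constrains only the law of the state. We show that its limits are different, and that they depend on how the input is held between samples.

### 1.1 Prior art

***(i) Distributional certificates:*** The certificate of [1] has since been used in predictive planning [2] and covariance steering [3]. These works use upper bounds for one architecture. We know of no earlier minimax rate for the radius in terms of the sampling period.

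***(ii) Sampled-data control:*** Xue and Guo [4] give limits on stabilizing nonparametric systems by sampled feedback. Jia, Ouyang and Zhang [5] prove weak order one for sampled randomized policies with smooth coefficients. Mao et al. [6] steer terminal distributions of known systems with held inputs. None of these treats intersample Wasserstein error under an unknown rough diffusion.

***(iii) Borrowed techniques:*** Without noise or sampling, our relay is the one-dimensional zig-zag process [7]. Our second controller combines a generalized hold [8] with dither [9]. It subtracts an estimated covariance from injected noise, as is done in stochastic-gradient Langevin methods [10]. The analysis uses heat-kernel bounds [11] and a transport inequality [12].

### 1.2 Contributions

All results concern the benchmark of Sec. 2.

***(i)*** We prove a **$T_s^{6/7}$ lower bound for every zero-order-hold controller**, with no restriction on its gain or its knowledge of the plant.

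***(ii)*** We **attain this bound for scalar systems with bounded nondegenerate noise**, using a controller that estimates nothing.

***(iii)*** We show that **the minimax radius under arbitrary holds has order $T_s^2$**, in every dimension and with possibly degenerate or unbounded diffusion.

***(iv)*** At the control effort used by $\mathcal L_1$-DRAC, we prove a **lower bound of order $T_s^{3/4}$, up to a logarithm**. The relay attains $T_s^{3/4}$ with this effort in the setting of (ii).

### 1.3 Article Organization

Section 2 formulates the problem and Sec. 3 defines the two controllers. Section 4 gives the analysis, which leads to Theorem 4.1. Appendix A states the cited estimates, and Appendix B proves two lemmas about the relay.

### 1.4 Notation

Write $h=T_s$, $t_i=ih$, $\ell=\log(1/h)$ and $\gamma=\mathcal N(0,\mathbb I_n)$. The $L_q$ norm is $\|\cdot\|_q$ and the Wasserstein distance is $\mathsf W_q$. Constants $c,C>0$ depend only on $n$, $q$ and the constant $K$ below, and $h$ is always sufficiently small. The symbol $\tilde O$ hides powers of $\ell$. A quantity is *negligible* if it tends to zero faster than every power of $h$.

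## 2 Systems, Assumptions, and Problem Statement

### 2.1 The Systems

**Definition 1 (Processes).** The **nominal process** solves $dX^\star_t=-X_t^\star dt+\sqrt2\,dW_t^\star$ with $X_0^\star\sim\gamma$, so its law is always $\gamma$. The **true process**, with law $\mathbb X_t$, solves

$$dX_t=U_t\,dt+dN_t,\qquad dN_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0\sim\gamma,$$

where $b=-x+\Lambda_\mu$ and $\sigma=\sqrt2\,\mathbb I_n+\Lambda_\sigma$.

**Definition 2 (Controllers).** A **sampled-data controller** chooses its input on $[t_i,t_{i+1})$ from the state path up to $t_i$ and private random variables independent of $(X_0,W)$. It is a **zero-order-hold (ZOH) controller** if the input is constant on each such interval.

### 2.2 Assumptions

**Assumption 1 (Class $\mathcal U$).** For a fixed $K>0$, we have $|\Lambda_\mu(t,0)|,|\Lambda_\sigma(t,0)|\le K$ and

$$\begin{aligned}|\Lambda_\mu(t,x)-\Lambda_\mu(t',x')|&\le K(|t-t'|+|x-x'|),\\ |\Lambda_\sigma(t,x)-\Lambda_\sigma(t',x')|&\le K(|t-t'|+|x-x'|^{1/2}).\end{aligned}$$

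Up to constants, these are the conditions on the uncertainties in [1].

**Assumption 2 (Subclass $\mathcal U_0$).** In addition, $|\Lambda_\sigma|\le1$.

*Remark 2.1.* For $n=1$ there is a unique strong solution, by the Yamada–Watanabe theorem. For $n\ge2$, weak solutions can be built step by step. Our upper bound holds for every solution in which each private variable is independent of everything generated before it first affects the input. The lower bounds use only Lipschitz coefficients.

### 2.3 Problem Statement

The **radius** and the **effort** of a closed loop are

$$\rho_q=\sup_{t\ge1}\mathsf W_q(\mathbb X_t,\gamma)\qquad\text{and}\qquad\sup_{t\ge1}\|U_t\|_2 .$$

We seek the order of the **minimax radius**, the infimum over controllers of the supremum of $\rho_q$ over uncertainties.

## 3 Sampled-Data Control: Design

### 3.1 Architecture and Definition

Both controllers use only the samples $X_{t_i}$.

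**Definition 3 (Random relay, $n=1$).** Fix a speed $M\in[h^{-1/2},h^{-4/7}]$ and put $\delta=h^{3/7}$. Let $R_1,R_2,\dots$ be independent variables with tail $e^{-x^2/2}$, clipped to $[20\delta,\ell]$. The controller stores a direction $v$ and a threshold $r$, initially $1$ and $R_1$. At $t_i$ it does the following.

1. Set the target $z=X_{t_i}+vMh$.
2. (*Reflection*) If $v(z-r)>0$, replace $z$ by $2r-z$, reverse $v$, and set $r=vR_j$ with the next unused $R_j$.
3. (*Reset*) If now $|z|>2\ell$ or $v(z-r)>0$, set $z=0$.
4. Hold $U=(z-X_{t_i})/h$.

**Definition 4 (Dithered hold, any $n$).** Let $m=\lceil h^{-3}\rceil$ and $\Delta=h/m$. At $t_i$, put $G_0=X_{t_i}$ and draw independent $G_1,\dots,G_m\sim\gamma$. For $t=t_i+(j+\alpha)\Delta$ with $0\le j<m$ and $\alpha\in[0,1]$, set

$$\zeta_t=G_j\cos(\pi\alpha/2)+G_{j+1}\sin(\pi\alpha/2).$$

Let $\hat e=N_{t_i}-N_{t_{i-1}}$, which is known from the samples and the input. Replace it by $0$ if $i=0$ or $|\hat e|>1/4$. With $\theta=(t-t_i)/h$, apply

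$$U_t=\frac d{dt}\Big[-\theta\hat e+(\mathbb I_n-Q_t)^{1/2}\zeta_t\Big],\qquad Q_t=(\theta+\theta^2)\hat e\hat e^\top .$$

### 3.2 Relay Parameters

The relay sweeps up and down at speed $M$. The effects of order $1/M$ of the uncertainty cancel between the two directions, leaving an error $M^{-3/2}$. The hold cuts the corners of the path, which costs $(Mh)^2$. These errors balance at $M=h^{-4/7}$.

For the analysis, put $\epsilon=1/M$ and $T=\ell^4\epsilon$. Then

$$Mh\le\delta,\qquad \epsilon\le\sqrt h=h^{1/14}\delta,\qquad \delta^2\le\epsilon^{3/2}.\tag{1}$$

## 4 Sampled-Data Control: Analysis

### 4.1 Performance Analysis: Lower Bounds

**Lemma 4.1.** *Let $1\le M\le h^{-2}$. There is an uncertainty in $\mathcal U_0$ for which every sampled-data controller of effort at most $M$ has $\rho_2\ge c(M^2+\ell/h)^{-3/4}$.*

*Proof.* Put $k^2=A(M^2+\ell/h)$ and $\eta=c_0k^{-1/2}$, with $A$ large and $c_0$ small. Take

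$$\Lambda_\mu=0,\qquad \sigma(x)=\sqrt{2(1+\eta\cos kx_1)}\,\mathbb I_n .$$

This lies in $\mathcal U_0$, since $\eta\min(1,k|x-x'|)\le c_0|x-x'|^{1/2}$. Also $e^{-k^2h/4}\le\eta^2$. Write $X,U$ for first coordinates. We may assume $\|X_t\|_2\le2$ for $t\ge1$, since otherwise $\rho_2\ge1$.

Fix $t_i\ge1$ and let $\mathbb E_i$ denote expectation given the controller's information at $t_i$. For $t\in(t_i,t_{i+1}]$, the process

$$Y_s=e^{s-t}X_s+\int_s^te^{u-t}U_u\,du,\qquad t_i\le s\le t,$$

is adapted, because the input is fixed at $t_i$. It is a martingale with $Y_t=X_t$. Let $V(\tau)=\int_0^\tau e^{-2u}du$. Itô's formula for $\exp(\mathrm i\xi Y_s-\xi^2V(t-s))$ gives

$$\mathbb E_ie^{\mathrm i\xi X_t}=e^{\mathrm i\xi Y_{t_i}-\xi^2V(t-t_i)}-\eta\int_0^{t-t_i}\mathbb E_i\big[e^{\mathrm i\xi Y_{t-\tau}}\cos kX_{t-\tau}\big]\,\nu_\xi(d\tau),\tag{2}$$

where $\nu_\xi(d\tau)=\xi^2e^{-2\tau-\xi^2V(\tau)}d\tau$ has mass at most one. In particular,

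$$|\mathbb E_ie^{\mathrm i\xi X_t}|\le2\eta\qquad\text{if }\xi\ge k\text{ and }t-t_i\ge h/2.\tag{3}$$

Now take real parts in (2) with $t=t_{i+1}$ and $\xi=k$, and use

$$2\cos kY\cos kX=\cos k(Y-X)+\cos k(Y+X).$$

We have $\|Y_{t-\tau}-X_{t-\tau}\|_2\le(M+2)\tau$ and $\int_0^h\tau^2d\nu_k\le Ck^{-4}$. The expectation of the first cosine therefore integrates to at least $1-\eta^2-C/A$.

The sum $Y_{t-\tau}+X_{t-\tau}$ equals $(1+e^{-\tau})X_{t-\tau}$ plus a term known at $t_i$. By (3), the second cosine has expectation of modulus at most $2\eta$ for $\tau\le h/2$. The remaining $\tau$ have $\nu_k$-mass at most $\eta^2$.

Hence $\mathbb E\cos kX_t\le-\eta/4$. The function $\cos kx_1$ is $k$-Lipschitz and has positive mean under $\gamma$. Thus $\rho_2\ge\eta/(4k)$. ∎

**Lemma 4.2.** *(a) There is an uncertainty in $\mathcal U_0$ for which every ZOH controller has $\rho_2\ge ch^{6/7}$. (b) Every sampled-data controller has $\rho_2\ge ch^2$ for some uncertainty in $\mathcal U_0$.*

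*Proof.* (a) Consider any plant of the form used in Lemma 4.1, and suppose $\rho_2\le h^{6/7}$. In the first coordinate, with $t_i\ge1$, $0\le s\le h$ and $\alpha=1-e^{-s}$,

$$X_{t_i+s}=X_{t_i}+\alpha(U_{t_i}-X_{t_i})+\chi_s,\qquad \mathbb E_i\chi_s=0,\quad\mathbb E\chi_s^2\le4h.$$

Since $|\mathbb EX_{t_i+s}^2-1|\le3h^{6/7}$, the quadratic $\alpha\mapsto\mathbb E(X_{t_i}+\alpha(U_{t_i}-X_{t_i}))^2$ stays within $7h^{6/7}$ of $1$ on $[0,1-e^{-h}]$. Its leading coefficient is therefore at most $Ch^{-8/7}$. This gives $\|U_{t_i}\|_2\le C_1h^{-4/7}$, with $C_1$ independent of $k$. The proof of Lemma 4.1 used only the first coordinate of the input, so it applies with $M=C_1h^{-4/7}$.

(b) Fix $t_i\ge1$. Take $\Lambda_\sigma=0$ and $\Lambda_\mu=\pm K\min\{(t-t_i)_+,h\}\,\mathbf e_1$, driven by the same random variables. The two inputs agree up to $t_{i+1}$. At that time the states differ by a deterministic vector of length at least $Kh^2/2$. One of the two laws is thus at distance at least $Kh^2/4$ from $\gamma$. ∎

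### 4.2 Performance Analysis: Random Relay

Here $n=1$, the uncertainty is in $\mathcal U_0$, and $a=\sigma^2/2\in[c,C]$.

Every target satisfies $|z|\le2\ell$ and $v(z-r)\le0$, and $X_{t_{i+1}}=z+N_{t_{i+1}}-N_{t_i}$. The Burkholder and Gronwall inequalities give, for each $q$,

$$\sup_t\|X_t\|_q\le C\ell,\qquad \Big\|\sup_{t_i\le u\le t_{i+1}}|N_u-N_{t_i}|\Big\|_q\le C\sqrt h.\tag{4}$$

Call a state $(X,v,r)$ *regular* if $|X|\le3\ell$ and $v(X-r)\le\delta$. By (1) and (4), the state at any $t_i>0$ is regular outside a negligible event.

Fix $t\ge1$ and a sampling time $t_*$ with $T/2\le t-t_*\le T$. We unfold the sweeps onto a line. Let $Z$ be the continuous curve of slope $\pm1$ whose values at its successive corners $s_j$ are the successive thresholds, extended to all of $\mathbb R$. Its excursions from zero have heights $R_j$ and lengths $2R_j$, so corners are at least $40\delta$ apart. Let $d(s)$ be the distance to the nearest corner, and let $Z_j$ be the affine extension of $Z|_{[s_{j-1},s_j]}$.

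If the threshold at $t_*$ is $Z(s_j)$, define the **unfolded process** by

$$Z_j(S_{t_*})=X_{t_*},\qquad dS_u=M\,du+v_u\,dN_u,$$

where $v_u$ is the direction after the latest update.

**Lemma 4.3 (Unfolding).** *Suppose $S_{t_*}\in[s_{j-1},s_j+\delta]$. Given $Z$, outside a negligible event, no reset occurs on $[t_*,t_*+T]$, and throughout this interval*

$$\begin{aligned}d(S)>3\delta&\ \Longrightarrow\ X=Z(S),\ v=Z'(S),\\ |S-s_l|\le3\delta&\ \Longrightarrow\ |X-Z(s_l)|\le3\delta .\end{aligned}\tag{5}$$

*Proof.* The diffusion is bounded, and by (4) the drift $b$ is $O(\ell)$ outside a negligible event. The exponential martingale inequality and a union bound then give, outside a negligible event,

$$|S_{u'}-S_u-M(u'-u)|\le\ell\sqrt{u'-u+h}\qquad(u\le u').\tag{6}$$

By (1), the noise within a step is at most $\delta$, and $S$ never retreats by more than $\delta$.

Suppose $X=Z_j(S)$ at a sample. A reflection occurs exactly when $S+Mh>s_j$. Since $2Z(s_j)-Z_j=Z_{j+1}$, the reflected target is $Z_{j+1}(S+Mh)$, and $X=Z_{j+1}(S)$ at the next sample. Such a step starts with $|S-s_j|\le\delta$. Hence $|S-s_j|$ and $|X-Z(s_j)|$ stay below $3\delta$ during it.

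In every other step, $X=Z_j(S)$ throughout, with $S\in[s_{j-1}-2\delta,s_j+\delta]$. Neither reset condition can hold, and (5) follows by induction. ∎

We compare $S$ with the diffusion generated by $\hat a\,\partial_s^2+(M+\hat b)\partial_s$, where

$$\hat a(u,s)=a(u,Z(s)),\qquad \hat b(u,s)=Z'(s)\,b(u,Z(s))\min\{1,d(s)/\delta\}.$$

Its density of constant flux is $\psi=g/\hat a$, with

$$g(u,s)=\int_0^\infty\exp\Big(-\int_0^x\frac{1+\epsilon\hat b}{\hat a}(u,s+\epsilon x')\,dx'\Big)dx.\tag{7}$$

**Lemma 4.4 (Cancellation).** *The functions $g,\psi$ are $C$-Lipschitz in $u$, and*

$$(M+\hat b)\psi-\partial_s(\hat a\psi)=M,\qquad \psi=1+O(\sqrt\epsilon).\tag{8}$$

*If $I$ is the part of an excursion of height $R$ on which $|Z|>y$, where $0\le y<R$, then*

$$\int_I\psi(u,s)\,ds=2(R-y)+O\big(\epsilon^{3/2}(1+R^2)\big).\tag{9}$$

*Proof.* Differentiating (7) in $s$ gives the identity in (8). The inner integrand in (7) is bounded below, is Lipschitz in $u$, and equals $1/\hat a(u,s)+O(\epsilon\ell+\sqrt{\epsilon x'})$. This yields the Lipschitz bounds and $g=\hat a+O(\sqrt\epsilon)$.

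Integrate $\psi=1+\epsilon\,\partial_sg-\epsilon\hat b\psi$ over $I$. The coefficient $\hat a$ takes the same value at both ends, so the second term contributes $O(\epsilon^{3/2})$. On $I$, the drift $\hat b$ is odd about the corner and is $O(1+R)$. The third term therefore contributes $-\epsilon\int_I\hat b(\psi-1)=O(\epsilon^{3/2}(1+R^2))$. ∎

Let $J$ be the integer part of a fixed large power of $1/h$, and let $\mathcal J$ be the union of the first $2J$ excursions. Given $Z$, define

$$\mu_u(\cdot)=\int_{\mathcal J}\mathbb P(S_u\in\cdot\mid Z,\ S_{t_*}=s)\,\psi(t_*,s)\,ds.$$

Put $\kappa(x)=\delta$ for $x<10\delta$ and $\kappa(x)=\delta^2(1+x^{-3/4})$ otherwise.

**Lemma 4.5 (Comparison).** *(a) $\mu_u(I)\le C\delta$ for $u\in[t_*,t]$ and intervals $I$ of length at most $\delta$.*

*(b) Suppose each unit interval of $\mathcal J$ has at most $\ell^2$ corners. If an interval $I$ has length at most $3\ell$ and distance at least $\ell^5$ from $\mathbb R\setminus\mathcal J$, then*

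$$\Big|\mu_t(I)-\int_I\psi(t,s)\,ds\Big|\le C\sum_{e\in\partial I}\kappa(d(e)).$$

**Lemma 4.6 (Forgetting).** *For any two regular states at $t_*$, the resulting laws of $X_t$ differ negligibly in total variation.*

Both lemmas are proved in Appendix B.

**Proposition 4.1.** *For $n=1$ and every uncertainty in $\mathcal U_0$, the random relay has effort at most $CM$ and radius $\rho_q\le CM^{-3/2}$.*

*Proof.* From a regular state, the first reflection occurs within time $5\ell\epsilon$ outside a negligible event. Indeed, the distance to cover is at most $4\ell$, and a reset only shortens it. Lemma 4.3 applies from that reflection on, so a reset in the step containing $t$ has negligible probability. Without a reset, $|U_{t_i}|\le M+2|N_{t_i}-N_{t_{i-1}}|/h$. The effort bound follows from (4).

By Lemma 4.6 we may choose the distribution of the state at $t_*$. Draw $(Z,S_{t_*})$ from the normalization of the measure

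$$\mathbb P(dZ)\,\psi(t_*,s)\mathbf 1_{\mathcal J}(s)\,ds .$$

By (9), its mass is $2J(\sqrt{2\pi}+O(\epsilon^{3/2}))$. By (7), thresholds beyond the current one change the weight by only $O(e^{-c\delta/\epsilon})$. They are therefore fresh up to negligible total variation.

Fix $y\ge0$. Consider a positive excursion of height $R$, with neighbours of heights $R',R''$, at distance at least $\ell^5$ from the ends of $\mathcal J$. The condition on corners in Lemma 4.5 fails with negligible probability. By that lemma, (9) and (5), the excursion's unnormalized contribution to $\{X_t>y\}$ is $2(R-y)_+$, with error at most

$$C\big[\epsilon^{3/2}(1+R^2)+\kappa(R-y)+\kappa(R')+\kappa(R'')\big]\mathbf 1_{R>y}+C\delta\,\mathbf 1_{|R-y|\le3\delta}$$

plus a negligible term. The heights are independent with density $xe^{-x^2/2}$, apart from an atom of mass $O(\delta^2)$ at $20\delta$ and a negligible atom at $\ell$. By (1), the expected error is at most $C\epsilon^{3/2}(1+y^2)e^{-y^2/2}$ plus a negligible term. Within the same error, $\mathbb E(R-y)_+=\int_y^\infty e^{-x^2/2}dx$.

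Sum over the $J$ positive excursions and normalize. The two ends of $\mathcal J$ contribute $\tilde O(1/J)$, and the power defining $J$ is arbitrary. Negative $y$ is symmetric. So the distribution functions $F$ of $X_t$ and $\Phi$ of $\gamma$ satisfy

$$|F(y)-\Phi(y)|\le C\epsilon^{3/2}(1+y^2)e^{-y^2/2}+\text{negligible}.$$

For $|y|\le2\sqrt{q\ell}+1$, the first term absorbs the second. Dividing by the Gaussian density gives

$$|F^{-1}(\Phi(y))-y|\le C\epsilon^{3/2}(1+y^2)\qquad\text{for }|y|\le2\sqrt{q\ell}.$$

The remaining $y$ have Gaussian mass at most $2h^{2q}$. By (4) and Cauchy–Schwarz, they add $O(\ell h)$ to the $L_q$ cost of the quantile coupling. Hence $\mathsf W_q(\mathbb X_t,\gamma)\le C\epsilon^{3/2}$. ∎

### 4.3 Performance Analysis: Dithered Hold

**Proposition 4.2.** *For every $n$ and every uncertainty in $\mathcal U$, the dithered hold has $\rho_q\le Ch^2$.*

*Proof.* On $[t_i,t_{i+1}]$, put $e_t=N_t-N_{t_i}$ and $Y_t=e_t-\theta\hat e$. Then

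$$X_t=Y_t+(\mathbb I_n-Q_t)^{1/2}\zeta_t .$$

The Burkholder and Gronwall inequalities give $\|X_{t_{i+1}}\|_q\le C+C\sqrt h\,\|X_{t_i}\|_q$. Hence $\sup_t\|X_t\|_q\le C$, and $\|N_t-N_s\|_q\le C|t-s|^{1/2}$ for $|t-s|\le1$.

*Step 1: conditional law.* For $t\ge t_i+2\Delta$, let $Y_t'=e_{t-2\Delta}-\theta\hat e$, replaced by zero if its norm exceeds one. Since $\Delta\le h^4$, we have $\|Y_t-Y_t'\|_q\le Ch^2$. Moreover, $\zeta_t\sim\gamma$ is independent of $(Y_t',\hat e)$. Up to $O(h^2)$ in $L_q$, the state is therefore a variable with conditional law $\mathcal N(Y_t',\mathbb I_n-Q_t)$.

Let $H(y,Q)$ be the density of $\mathcal N(y,\mathbb I_n-Q)$ relative to $\gamma$. For $|y|\le1$ and $0\preceq Q\preceq\mathbb I_n/8$, its derivatives in $(y,Q)$ are bounded by a polynomial times $e^{|x|}$. Thus, in $L_q(\gamma)$,

$$H=1+y\cdot x+\tfrac12\langle yy^\top-Q,\ xx^\top-\mathbb I_n\rangle+H_3+O(|y|^4+|Q|^2),\tag{10}$$

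where $H_3$ is linear in the entries of $y^{\otimes3}$ and $y\otimes Q$.

*Step 2: averaging.* Let $\varphi$ be an entry of $b$ or of $\Sigma=\sigma\sigma^\top$, and let $\bar\varphi=\int\varphi(t_i,\cdot)\,d\gamma$. By Assumption 1, the replacement in Step 1 changes $\varphi(t,X_t)$ by $O(h)$ in $L_2$. The means of $e_t$ and $\hat e$ are $O(h)$, and their $L_q$ norms are $O(\sqrt h)$. Using (10) to first order gives

$$\mathbb E\varphi(t,X_t)=\bar\varphi+O(h),\qquad \mathbb E[\varphi(t,X_t)e_t]=O(h),\qquad\mathbb E[\varphi(t,X_t)\hat e]=O(h).$$

Apply Itô's formula to monomials in $(e_t,\hat e)$. The first two substeps contribute $O(\Delta)$, so

$$\mathbb Ee_t=\theta h\bar b+O(h^2),\qquad\mathbb Ee_te_t^\top=\theta h\bar\Sigma+O(h^2),\qquad\mathbb Ee_t\hat e^\top=O(h^2).$$

Every cubic monomial containing $e_t$ also has mean $O(h^2)$. Its drift is a quadratic times $b$ plus a linear term times $\Sigma$, and both have mean $O(h)$.

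The same estimates at the end of the preceding interval give $\mathbb E\hat e=h\bar b+O(h^2)$, $\mathbb E\hat e\hat e^\top=h\bar\Sigma+O(h^2)$ and $\mathbb E\hat e^{\otimes3}=O(h^2)$.

*Step 3: cancellation.* For $i\ge1$, it follows that

$$\mathbb EY_t,\qquad\mathbb E[Y_tY_t^\top-Q_t],\qquad\mathbb EY_t^{\otimes3},\qquad\mathbb E[Y_t\otimes Q_t]$$

are all $O(h^2)$. By (10), $\|\mathbb EH(Y_t',Q_t)-1\|_{L_q(\gamma)}\le Ch^2$. Inequality (A.2) now proves the bound for $t\in[t_i+2\Delta,t_{i+1}]$.

On the first two substeps, $X_t=\zeta_t+O(h^2)$ in $L_q$. There $\zeta_t$ is either standard Gaussian or a rotation of $X_{t_i}$ with an independent standard Gaussian. Its law is thus within $\mathsf W_q(\mathbb X_{t_i},\gamma)\le Ch^2$ of $\gamma$, for $i\ge2$. ∎

These results combine into the main theorem.

**Theorem 4.1.** *Consider the system of Definition 1. Fix $K>0$, $n\ge1$ and $q\in[2,\infty)$, and let $T_s$ be sufficiently small.*

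1. ***Zero-order hold.*** *For $n=1$, the minimax radius of ZOH controllers over $\mathcal U_0$ lies between $cT_s^{6/7}$ and $CT_s^{6/7}$. The lower bound holds for every $n$, even for controllers that know the uncertainty.*
2. ***Arbitrary hold.*** *For every $n$, the minimax radius of sampled-data controllers lies between $cT_s^2$ and $CT_s^2$, over either $\mathcal U$ or $\mathcal U_0$.*
3. ***Limited effort.*** *For $1\le M\le T_s^{-2}$, sampled-data controllers of effort at most $M$ have worst-case radius at least $c\,(M^2+T_s^{-1}\log T_s^{-1})^{-3/4}$ over $\mathcal U_0$. If $n=1$ and $T_s^{-1/2}\le M\le T_s^{-4/7}$, a ZOH controller of effort at most $CM$ has radius at most $CM^{-3/2}$ throughout $\mathcal U_0$.*

*Proof.* The lower bounds are Lemmas 4.1 and 4.2. The upper bounds are Propositions 4.1 and 4.2, with $M=T_s^{-4/7}$ for the first statement. ∎

### 4.4 Discussion

*Consequences for $\mathcal L_1$-DRAC:* The controller of [1] satisfies Definition 2. On the plant of Lemma 4.1, its adaptive estimate is

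$$\frac{\lambda_s}{e^{\lambda_sh}-1}\int_{t_{i-1}}^{t_i}e^{-\lambda_s(t_i-u)}\sigma\,dW_u ,$$

whose $L_2$ norm is $O(h^{-1/2})$. The low-pass filter has unit gain, so the effort is $O(T_s^{-1/2})$ for every bandwidth and predictor gain $\lambda_s$. No redesign with effort of this order can certify a radius below $c\,(T_s/\log T_s^{-1})^{3/4}$.

*Laws and trajectories:* Even a controller told the whole nominal path has $\|X_{t_{i+1}}-X^\star_{t_{i+1}}\|_2\ge c\sqrt{T_s}$ when the uncertainties vanish. All our upper bounds are smaller than this. They cannot be proved by bounding that tracking error.

*Restrictions:* The upper bounds use full actuation, private randomness and the Gaussian nominal law. We do not determine the ZOH rate for $n\ge2$ or over the whole class $\mathcal U$. The dithered hold has effort $O(T_s^{-4})$, so it marks a theoretical limit. Large effort is unavoidable there: by Theorem 4.1, radius $O(T_s^2)$ requires worst-case effort at least $cT_s^{-4/3}$.

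## 5 Conclusion

For this benchmark, the smallest ambiguity tube depends on the hold. With arbitrary waveforms, the $T_s^2$ limit comes from how fast the uncertainty changes in time. With a zero-order hold, spatial roughness of the diffusion imposes the larger radius $T_s^{6/7}$, which a random relay attains in the scalar case with bounded nondegenerate noise.

# Appendices

## A Technical Results

**Heat-kernel bounds** [11, Thm. 1.2]. On a bounded time interval, consider a scalar diffusion whose diffusion coefficient is bounded, uniformly elliptic and Hölder in space, and whose drift is bounded and Lipschitz in space. Its transition density $p(u,s;u+\tau,s')$ satisfies

$$p\ge c\tau^{-1/2}e^{-Cx^2/\tau},\qquad |\partial_s^jp|\le C\tau^{-(1+j)/2}e^{-cx^2/\tau}\quad(j=0,1,2),\tag{A.1}$$

where $x=s'-s$. The constants depend only on the stated bounds.

For our comparison diffusion, subtract $Mu$ and rescale time by $T$ and space by $\sqrt T$. The drift then has size $O(\ell\sqrt T)$ and Lipschitz constant $O(\ell T/\delta)$, both small by (1). So (A.1) holds uniformly in $h$ and $Z$ for $\tau\le2T$, with $x=s'-s-M\tau$. The coefficients are also Lipschitz in time, so the backward equation holds classically.

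**Transport inequality** [12]. With $L$ the Ornstein–Uhlenbeck generator and $f$ a probability density relative to $\gamma$,

$$\mathsf W_q(f\gamma,\gamma)\le q\,\|\nabla(-L)^{-1}(f-1)\|_{L_q(\gamma)}\le C\|f-1\|_{L_q(\gamma)}.\tag{A.2}$$

The second inequality follows from Mehler's formula.

## B Random Relay

**Proof of Lemma 4.5.** For an interval $I$ of length $O(\ell)$, put

$$w(u,s)=\int_Ip(u,s;t+h^2,s')\,ds',\qquad\tau=t+h^2-u.$$

For $j=1,2$ we have $\int\partial_s^jp\,ds'=0$, so (A.1) gives

$$|\partial_s^jw|\le C\tau^{-j/2}\sum_{e\in\partial I}\exp\big(-c(s+M\tau-e)^2/\tau\big).\tag{B.1}$$

In particular $\int|\partial_sw|\,ds\le C$. Also $\int w\,ds\le C\ell$. The backward equation and (8) yield

$$\frac d{du}\int w\psi\,ds=\int w\,\partial_u\psi\,ds=-\epsilon\int\big[\partial_sw\,\partial_ug+w\,\partial_u(\hat b\psi)\big]ds=\tilde O(\epsilon).$$

Since $\epsilon T=\tilde O(h)$, we obtain

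$$\int w\psi(t_*,s)\,ds=\int_I\psi(t,s)\,ds+\tilde O(h).$$

The left side is at least $\int w(t_*,\cdot)\,d\mu_{t_*}$. The two agree up to a negligible error when $I$ lies as deep inside $\mathcal J$ as in (b).

Next apply Itô's formula to $w(u,S_u)$. By (5), the coefficients of $S$ agree with the comparison coefficients outside $D=\{d\le3\delta\}$. On $D$ they differ by $O(\sqrt\delta)$ in the diffusion and $O(\ell)$ in the drift. Since $\ell\tau^{-1/2}\le\sqrt\delta/\tau$, (B.1) bounds the change of $\int w\,d\mu_u$ over $[t_*,t]$ by

$$C\sqrt\delta\sum_{e\in\partial I}\int_{t_*}^t\mu_u\big(D\cap\{s:|s+M\tau-e|\le\ell\sqrt\tau\}\big)\frac{du}\tau\tag{B.2}$$

plus a negligible term. Exceptional events stay negligible because $\tau\ge h^2$ and $\mu_u$ has polynomial mass.

Farther than $2\ell h$ from $\partial I$, the function $w(t,\cdot)$ is negligibly close to $\mathbf 1_I$. Enlarging or shrinking $I$ by $2\ell h$ therefore converts these estimates into bounds on $\mu_t(I)$, at cost $\tilde O(h)$. The upper bound holds for every such interval and every terminal time in $[t_*,t]$.

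(a) Let $m_*<\infty$ be the supremum of $\mu_u(I)$ over $u\in[t_*,t]$ and $|I|\le\delta$. Cover the set in (B.2) by intervals of length $\delta$. This gives

$$m_*\le C\delta+\tilde O\big(\sqrt\delta+\sqrt{T/\delta}\big)\,m_*.$$

The coefficient of $m_*$ is $\tilde O(h^{1/28})$ by (1), so $m_*\le C\delta$.

(b) By (a), an endpoint with $d(e)<10\delta$ can be moved to $d(e)=10\delta$ at cost $C\delta$. After the adjustment by $2\ell h$, we may thus assume $d(e)\ge9\delta$.

A corner $s_j$, with $x=e-s_j$, contributes to (B.2) only when

$$|x-M\tau|\le3\delta+\ell\sqrt\tau\le4\delta+M\tau/2.$$

This forces $x>0$ and $x/3\le M\tau\le3x$. It also confines $\tau$ to a set of length at most $C\epsilon(\delta+\ell\sqrt{\epsilon x})$. By (a) and (1), the corner contributes at most

$$C\delta^{3/2}\Big(\frac\delta x+\ell\sqrt{\frac\epsilon x}\Big)\le C\delta^2\big(\delta^{1/4}x^{-3/4}+\ell h^{1/28}x^{-1/2}\big).$$

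Only $\tilde O(1)$ corners contribute, since $x\le6\ell^4$, and each has $x\ge d(e)$. Their sum, together with the $\tilde O(h)$ terms, is at most $C\delta^2(1+d(e)^{-3/4})$. ∎

**Proof of Lemma 4.6.** The sampled state $(X,v,r)$ is a Markov chain. We show that after a fixed block of length $O(\ell\epsilon)$, its laws from all regular states dominate a common measure of mass $c$, up to a negligible error. The chain stays regular outside a negligible event, and $\ell^2$ blocks fit into $T/2$. Successive coupling attempts then prove the lemma.

*Return to a bounded set.* Let $t'$ be the first sample at least $10\ell\epsilon$ into the block. The first reflection occurs within time $5\ell\epsilon$, and Lemma 4.3 applies afterwards. By (6), $S_{t'}$ is within $1$ of a point $s'$ determined at that reflection, at least $4\ell$ beyond its corner.

The later excursions have independent, identically distributed lengths, independent of $s'$, with mean bounded below and bounded second moment. The length of a renewal interval covering a given point is therefore uniformly tight. Applying this at $s'\pm1$, and including the following excursion, gives a constant $A$ with

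$$\mathbb P(|X_{t'}|\le A,\ |r|\le A)\ge1/2.$$

*Spreading by a threshold.* Start from such a state. Let $t''$ be the first sample after $t'+(3A+20)\epsilon$, and put $s''=S_{t'}+M(t''-t')$. The excursion containing the current threshold ends within $3A$ of $S_{t'}$.

Let $o$ be the right end of the first fresh negative excursion. If a fresh positive excursion precedes it, require that one to have height at most $1$. Then $o$ has density at least $c$ on $[s''-2,s''+2]$, where the negative excursion has height at least $8$. The next height $R^+$ is independent. Condition on its value, with $R^+\ge5$.

Given all thresholds, Chebyshev's inequality gives $|S_{t''}-s''|\le C\sqrt\epsilon$ with probability at least $1/2$. In that case $X_{t''}=S_{t''}-o$ by (5). Integrating over $o$, for every $|x|\le1$,

$$\mathbb P\big(|X_{t''}-x|\le C\sqrt\epsilon,\ v=1,\ r=R^+\ \big|\ R^+\big)\ge c\sqrt\epsilon .$$

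*Smoothing by the noise.* For the next $\lceil\epsilon/h\rceil$ steps, the input equals $M$ and $|X|\le4$, outside a negligible event. Apply the lower bound in (A.1), with $b$ truncated outside $[-5,5]$. The final position has density at least $c$ on a fixed interval of length $2$, jointly with $v=1$ and $r=R^+$. Integrating over $R^+\ge5$ gives the required common measure. ∎
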